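# Generative networks with few nonlinear units are learnable in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for learning the distribution obtained by passing a high-dimensional Gaussian through an unknown network with a constant number of ReLU units. The network may have any depth and an arbitrary linear part. It need not be invertible, generic or identifiable. For a $B$-Lipschitz network with $m$ units and $d$ outputs, the algorithm reaches Wasserstein error $\varepsilon$ in time $(2dB/\varepsilon)^{2^{O(m)}}$. We show that statistical query algorithms need an exponent $2^{\Omega(m)}$. We also obtain polynomial time for residual generators with activations such as GELU, and for every Lipschitz activation when the hidden directions are well conditioned. For these activations, this answers a question of Dogariu and Bruna on multi-index pushforwards. The main ingredient is a structural theorem: the moments of order at most $2^{8m+8}$ determine the output law of an $m$-unit ReLU network, with polynomial stability.

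## 1 Introduction

A generative network describes a distribution as the image of Gaussian noise under a learned map. Variational autoencoders, adversarial networks and normalizing flows all take this form. When the data come from a small network, one would hope that an efficient algorithm can learn to generate them. Few guarantees of this kind exist once the network has a hidden layer.

The difficulty is that the inputs are never observed. In supervised learning, the joint distribution of inputs and labels reveals the directions that a network uses. A generator can hide those directions by making the low-order moments of its output look Gaussian. Chen, Li and Li (2022) used this to prove superpolynomial statistical query (SQ) lower bounds for generators with logarithmically many units.

Dogariu and Bruna (2026, Question 3) ask what can be learned efficiently. They consider samples from $(\mathrm{Id}+F)_\sharp\gamma_d$, where $\gamma_d$ is the standard Gaussian and $F$ is a sum of $m$ vector-valued neurons. Their question is whether a generative model for this law can be learned efficiently, for instance when $m=O(1)$. They note that even $m=1$ is closely related to non-Gaussian component analysis, a problem with a statistical–computational gap.

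In this paper, we show that a bounded number of ReLU units can hide a direction from only a bounded number of moments. This remains true arbitrarily close to degenerate networks, and it gives a polynomial-time learner in the worst case.

**Overview.** We study two models. The first is

$$X=g(Z),\qquad Z\sim\gamma_p,\qquad g:\mathbb R^p\to\mathbb R^d, \tag{1}$$

where $g$ is any network with $m$ ReLU units and unrestricted skip connections. The second is the residual model of Dogariu and Bruna, in which we also allow biases:

$$X=Z+\sum_{j=1}^m u_j\,\phi(\langle\theta_j,Z\rangle+b_j),\qquad Z\sim\gamma_d. \tag{2}$$

| Model | Assumptions | Guarantee | Result |
|---|---|---|---|
| (1) | $g$ is $B$-Lipschitz | $W_2$, time $(2dB/\varepsilon)^{2^{O(m)}}$ | Theorem 3.2(a) |
| (1) | also well-conditioned Jacobians | total variation, same time | Theorem 3.2(b) |
| (2) | $m,B$ fixed; one of (A1)–(A3) | $W_2$, time $\mathrm{poly}(d/\varepsilon)$ | Theorem 3.3 |
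| (1) | $g$ is a bi-Lipschitz bijection | SQ exponent at least $2^{\Omega(m)}$ | Theorem 3.4 |

*Table 1: The guarantees, stated formally in Section 3.*

**Contributions.** Besides the results in Table 1, we prove three statements that may be useful elsewhere.

1. The distribution functions of two scalar $m$-unit ReLU networks with Gaussian inputs cross fewer than $2^{8m+8}$ times, whatever their weights (Theorem C.2).
2. A number of moments that does not depend on $\varepsilon$ controls the Wasserstein distance polynomially (Theorems C.1 and D.1).
3. Such control suffices for a spectral algorithm to learn the distribution, even when the hidden subspace cannot be recovered (Theorem E.1).

**Related work.** Efficient algorithms are known for ReLU generators without a hidden layer (Wu, Dimakis and Sanghavi, 2019) and for smoothed polynomial generators (Chen, Li, Li and Zhang, 2023). With observed inputs, Chen, Klivans and Meka (2021) learn small ReLU networks of any depth. We know of no earlier worst-case algorithm, polynomial in both $d$ and $1/\varepsilon$, for (1) or (2) with general constant $m$.

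Our proofs draw on several existing techniques.

- Kalai, Moitra and Valiant (2010) deduce moment separation for Gaussian mixtures from a bound on sign changes. Belkin and Sinha (2010) obtain it from Noetherianity.
- Kivva et al. (2022) split a piecewise affine pushforward into affine images of Gaussians and use their analyticity to prove identifiability. Our crossing bound uses the same splitting.
- The differential equations for orthant probabilities are those of Koyama and Takemura (2015).
- Counting zeros with Wronskians goes back to Pólya (1922) and Voorhoeve and van der Poorten (1975).

Appendix A gives further comparisons.

## 2 Preliminaries

**Generative model.** An *$m$-unit network* computes preactivations $a_1,\dots,a_m$. Each $a_j$ is an affine function of the input $z$ and of $\mathrm{ReLU}(a_1),\dots,\mathrm{ReLU}(a_{j-1})$. The output is an affine function of $z$ and all the $\mathrm{ReLU}(a_j)$. An *$m$-unit vector* is the output of such a network on a standard Gaussian input of any dimension.

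Fixing which $a_j$ are nonnegative partitions the input space into at most $2^m$ *cells*. Each cell is defined by $m$ affine inequalities, and the network is affine on it. An affine image of an $m$-unit vector, plus independent Gaussian noise, is again an $m$-unit vector.

**Learning.** The learner receives i.i.d. copies of $X$ and knows the class to which the generator belongs. It *learns to error $\varepsilon$* if, with probability at least $0.9$, it outputs a sampler whose law is within $\varepsilon$ of that of $X$. The distance is the Euclidean Wasserstein distance $W_2$, without normalization by the dimension, or total variation (TV). We count real arithmetic operations and treat the singular value decomposition as a polynomial-time primitive.

Throughout, $m\ge1$, $B\ge1$ and $0<\varepsilon\le1$. The letters $C,c$ denote positive constants, absolute unless stated otherwise. We write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

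**Moments and hidden subspaces.** Define
$$\Delta_K(X,Y)=\max_{1\le k\le K}\|\mathbb EX^{\otimes k}-\mathbb EY^{\otimes k}\|_F.$$
For a subspace $E\subseteq\mathbb R^d$ with orthogonal projection $P_E$, let
$$X^E=P_EX+P_{E^\perp}\zeta,$$
where $\zeta$ always denotes a fresh standard Gaussian. We say that $X$ has *index $r$* if $X$ and $X^V$ have the same law for some $V$ of dimension at most $r$. The same then holds for every subspace containing $V$. Model (2) has index $2m$, with $V=\mathrm{span}\{u_j,\theta_j\}$.

## 3 Main results

We begin with the ReLU case of the question of Dogariu and Bruna.

**Corollary 3.1.** *Fix $m$. Model (2) with $\phi=\mathrm{ReLU}$ and $\|u_j\|,\|\theta_j\|\le B$ can be learned to $W_2$ error $\varepsilon$ in time polynomial in $d$, $B$ and $1/\varepsilon$.*

### 3.1 Possible assumptions on the activation

For other activations in (2), we assume that $\phi$ is Lipschitz, that $\|u_j\|,\|\theta_j\|,|b_j|\le B$, and that one of the following holds.

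- **(A1)** $\phi$ is piecewise linear with finitely many pieces.
- **(A2)** $\phi$ extends to an entire function with $|\phi(x+iy)|\le C_\phi\exp(C_\phi|x|+C_\phi y^2)$.
- **(A3)** The Gram matrix of $\theta_1,\dots,\theta_m$ has least eigenvalue at least $1/B$.

Condition (A2) holds for GELU, erf and sine. Conditions (A1) and (A2) allow any configuration of directions, while (A3) allows any Lipschitz activation.

### 3.2 Main learning results

**Theorem 3.2.** *Let $g$ in (1) be a $B$-Lipschitz $m$-unit network.*

*(a) The law of $X$ can be learned to $W_2$ error $\varepsilon$ with $(2dB/\varepsilon)^{2^{O(m)}}$ samples and time.*

*(b) If also $JJ^\top\succeq B^{-2}I_d$ for the Jacobian $J$ of $g$ on every cell with nonempty interior, the same bound holds for TV error $\varepsilon$.*

**Theorem 3.3.** *Fix $\phi$, $m$ and $B$ as in Section 3.1, and assume (A1), (A2) or (A3). There is $C=C(\phi,m,B)$ such that model (2) can be learned to $W_2$ error $\varepsilon$ with $C(d/\varepsilon)^C$ samples and time.*

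Both theorems use the following procedure. For Theorem 3.2, we first add a little noise and whiten the data. Let $H_k(x)=\mathbb E_\zeta(x+i\zeta)^{\otimes k}$ be the $k$th Hermite tensor.

> **Algorithm 1** (parameters $K,r,N$).
> 1. Average $H_1,\dots,H_K$ over $N$ samples. Flatten each average into a matrix with $d$ rows, and concatenate these into a matrix $\widehat T$.
> 2. Let $E$ be the span of the top $r$ left singular vectors of $\widehat T$.
> 3. Draw fresh samples $x_1,\dots,x_N$. Output the sampler $P_Ex_I+P_{E^\perp}\zeta$, where $I$ is uniform on $\{1,\dots,N\}$.

The learner is improper: its output is a mixture of Gaussians with a common covariance.

### 3.3 Special cases

**A single neuron.** If $m=1$ and $\theta_1$ is a unit vector, then (A3) holds automatically. So this case is learnable in polynomial time for every fixed Lipschitz activation. The exponent depends on the activation, which is consistent with the lower bounds for non-Gaussian component analysis.

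**Normalizing flows.** A composition of $m$ planar ReLU layers, interleaved with arbitrary affine maps, is an $m$-unit network. If it is bi-Lipschitz, Theorem 3.2(b) learns it in total variation.

**Noisy decoders.** Let $f$ be an $m$-unit decoder. Then $f(Z)+\Gamma\zeta$ is an instance of (1) for any matrix $\Gamma$. The noise covariance may be unknown, and the latent dimension may exceed $d$.

### 3.4 Counterexamples

One cannot hope to recover the hidden directions in general.

**Example.** For a unit vector $\theta$, the map
$$z\mapsto z-2\theta\,\mathrm{ReLU}(\langle\theta,z\rangle)+2\theta\,\mathrm{ReLU}(-\langle\theta,z\rangle)$$
is a reflection. Its output law is $\gamma_d$ for every $\theta$. Small perturbations give non-Gaussian laws whose moments are arbitrarily close to Gaussian.

Nor can the restriction on $m$ be dropped.

**Theorem 3.4.** *Let $k$ be a sufficiently large power of two and let $d\ge Ck$. There is a family of bijections $g$ of $\mathbb R^d$ with the following properties.*

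*(a) Both $g$ and $g^{-1}$ are $C\sqrt k$-Lipschitz.*

*(b) Each $g$ is a network with at most $C\log k$ units. It also has the form (2) with at most $Ck$ ReLU units.*

*(c) Any SQ algorithm that learns every $g_\sharp\gamma_d$ to $W_2$ error $c/\sqrt k$, or TV error $c$, makes at least $e^{k/2}$ queries or uses a tolerance below $2e^{-k/8}$.*

Here an SQ algorithm submits functions $f:\mathbb R^d\to[-1,1]$ and receives $\mathbb Ef(X)$ up to an additive tolerance. Taking $d=\Theta(k)$ shows that, for such algorithms, a bound of the form $(2dB/\varepsilon)^{e(m)}$ requires $e(m)=2^{\Omega(m)}$. Taking $k=\Theta(\log^2d)$ shows that $O(\log\log d)$ units already make the problem superpolynomial.

## 4 Conclusion

A generator with a bounded number of ReLU units can be learned from its outputs in polynomial time, and the growth of our exponent with $m$ is optimal for SQ algorithms when the depth is unrestricted. Three points remain open. For one hidden layer, the exponent is only known to lie between $\Omega(m)$ and $2^{O(m)}$. Under (A2) and (A3), our exponent is not explicit. Finally, activations such as $\tanh$ are covered only under (A3), so we do not treat them when the directions are nearly dependent.

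## Appendix A: Detailed comparisons

1. **Non-Gaussian component analysis.** Finding a non-Gaussian subspace from moments is standard (Vempala and Xiao, 2011; Tan and Vershynin, 2018; see also Goyal and Shetty, 2019). These guarantees assume that the hidden directions have a moment gap of known order and size. The example in Section 3.4 shows that our models have no uniform gap. We prove instead that directions with a small gap can be replaced by Gaussian noise at small cost.

2. **Polynomial families.** Belkin and Sinha (2010) require moments that are polynomial in the parameters. Appendix D adapts their argument to analytic moments. The moments of a ReLU network need not be analytic in its weights when two neurons become parallel, so Appendix C takes a different route. It also gives explicit bounds that are uniform in the weights.

3. **Lower bounds.** Chen, Li and Li (2022), building on Diakonikolas, Kane and Stewart (2017), obtain an SQ bound $d^{\Omega(m)}$ from one hidden layer with $O(m)$ units and a linear part. Theorem 3.4 uses depth to obtain an exponent $2^{\Omega(m)}$. It adapts the periodic-neuron arguments of Song et al. (2017) and Shamir (2018).

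## Appendix B: Proof outline

The link between moments and learning is the following property of $X$, with parameters $K,r,\delta,\varepsilon$:

$$\text{for every }r\text{-dimensional }E,\qquad \Delta_K(X,X^E)\le\delta\ \Longrightarrow\ W_2(X,X^E)\le\varepsilon. \tag{S}$$

Theorem E.1 shows that Algorithm 1 succeeds when $X$ has index $r$ and satisfies (S).

Property (S) can be checked in low dimension. Let $V$ witness the index of $X$, and let $L\supseteq V+E$. Both $X$ and $X^E$ are standard Gaussian on $L^\perp$, independently of their components in $L$. Therefore

$$W_2(X,X^E)\le W_2(P_LX,P_LX^E),\qquad \Delta_K(P_LX,P_LX^E)\le\Delta_K(X,X^E). \tag{3}$$

Theorems C.1 and D.1 supply the low-dimensional estimates. We now deduce the main results from these three theorems.

**Proof of Theorem 3.2(a).** *Whitening.* Put $\sigma=\varepsilon/\sqrt d$ and $X_0=g(Z)+\sigma\zeta$. This changes the law by at most $\varepsilon$ in $W_2$. The vector $X_0$ is generated by a $2B$-Lipschitz $m$-unit network. Let $\mu$ and $\Sigma$ be its mean and covariance. The added noise and the Gaussian Poincaré inequality give $\sigma^2I\preceq\Sigma\preceq4B^2I$. Set $X=\Sigma^{-1/2}(X_0-\mu)$.

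*The vector $X$ has index $2m$.* Write $z$ for its whole Gaussian input. The preactivations depend only on $P_\Theta z$, for some subspace $\Theta$ of dimension at most $m$. Since $X$ is centered, we can write $X=Y+G$ with
$$Y=AP_\Theta z+\sum_j u_j\big(\mathrm{ReLU}(a_j)-\mathbb E\,\mathrm{ReLU}(a_j)\big),\qquad G=AP_{\Theta^\perp}z.$$
Here $G$ is a centered Gaussian independent of $Y$. The vector $Y$ lies in $V=A\Theta+\mathrm{span}\{u_j\}$, which has dimension at most $2m$. Because $P_{V^\perp}X=P_{V^\perp}G$ and $\mathrm{Cov}(X)=I$, the vector $P_{V^\perp}G$ is standard Gaussian on $V^\perp$ and uncorrelated with $P_VG$. It is therefore independent of $P_VX=Y+P_VG$.

*Property (S).* Take $K=2^{8m+8}$, $r=\min(2m,d)$ and $\varepsilon'=\varepsilon/B$. By Gaussian concentration, $\|X\|_{L^{2K}}$ and $\|\zeta\|_{L^{2K}}$ are at most $R=CB\sqrt{Kd}/\varepsilon$. With $L=V+E$, both projections in (3) are $m$-unit vectors in dimension at most $4m$, with $L^4$ norm at most $2R$. Theorem C.1 gives (S) with accuracy $\varepsilon'$ and
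$$\delta=\big(\varepsilon'/(CmKR)\big)^{(16m+10)K}.$$

*Estimating the whitening map.* From $N_0$ separate samples, the empirical mean and covariance satisfy $\|\hat\mu-\mu\|+\|\widehat\Sigma-\Sigma\|\le CdB^2/\sqrt{N_0}$ with probability $0.99$. The inverse square root is $C\sigma^{-3}$-Lipschitz on matrices $\succeq\sigma^2I/2$. So for $N_0\ge(2dB/\varepsilon)^C$, the vector $X'=\widehat\Sigma^{-1/2}(X_0-\hat\mu)$ satisfies
$$\|X'-X\|_{L^{2K}}\le(KdB/\varepsilon)^{C}/\sqrt{N_0}.$$

The hypotheses of Theorem E.1 now hold with $N_0,N=(2dB/\varepsilon)^{2^{O(m)}}$. Algorithm 1, run on $X'$, returns a law within $3\varepsilon'$ of $X$ and hence within $4\varepsilon'$ of $X'$. The map $x\mapsto\widehat\Sigma^{1/2}x+\hat\mu$ is $3B$-Lipschitz and sends $X'$ to $X_0$. Applying it to the output gives total error at most $13\varepsilon$. Rescale $\varepsilon$. ∎

Corollary 3.1 follows, since its generator is an $m$-unit network with Lipschitz constant at most $1+mB^2$.

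**Proof of Theorem 3.2(b).** Let $f$ be the Gaussian density multiplied by the indicator of one cell. Cells are convex, so $f$ is unimodal on every line, and its variation along a line is twice its supremum there. Integrating over parallel lines gives $\|f(\cdot-v)-f\|_1\le\|v\|$.

On a cell with Jacobian $J$, translating the output by $h$ amounts to translating $f$ by $J^+h$, which has norm at most $B\|h\|$. Cells with empty interior have probability zero. Summing over cells gives $\mathrm{TV}(X+h,X)\le2^mB\|h\|$.

Let $\widehat X$ be the output from part (a). Since $\mathrm{TV}(x+s\zeta,y+s\zeta)\le\|x-y\|/s$,
$$\mathrm{TV}(X,\widehat X+s\zeta)\le2^mBs\sqrt d+W_2(X,\widehat X)/s.$$
Choose $s=\varepsilon/(2^{m+1}B\sqrt d)$ and run part (a) with accuracy $s\varepsilon/2$. ∎

**Proof of Theorem 3.3.** Under (A1), the generator is a ReLU network with $O_\phi(m)$ units, so Theorem 3.2 applies.

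Under (A2) or (A3), let $r=\min(2m,d)$ and $L=\mathrm{span}\{u_j,\theta_j\}+E$. Then $P_LX$ is an instance of (2) in $L$ satisfying the same assumptions, and $P_LX^E=(P_LX)^E$ within $L$. Apply Theorem D.1 in each of the dimensions $n\le4m$ and use (3). This gives (S) with a constant $K$ and $\delta=c\varepsilon^C$, where the constants depend only on $\phi,m,B$. Theorem E.1 applies with $X'=X$ and $R=C\sqrt d$. Rescale $\varepsilon$. ∎

## Appendix C: Finitely many moments determine a ReLU generator

Throughout this section, $K=2^{8m+8}$.

**Theorem C.1.** *Let $X,Y\in\mathbb R^n$ be $m$-unit vectors with $L^4$ norms at most $R$, where $R\ge1$. If*
$$\Delta_K(X,Y)\le\big(\varepsilon/(540\,nKR)\big)^{(4n+10)K},$$
*then $W_2(X,Y)\le\varepsilon$. In particular, $\Delta_K(X,Y)=0$ implies that the two laws are equal.*

We deduce this from a bound on crossings. A function has at least $s$ *sign changes* if it takes nonzero values of alternating sign at some points $t_0<\dots<t_s$.

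**Theorem C.2.** *If $F$ and $G$ are the distribution functions of two scalar $m$-unit variables, then $F-G$ has fewer than $K$ sign changes.*

### C.1 Technical lemmas

A *triangular system of size $q$* is an equation $y'=A(t)y$ on $\mathbb R$, where $A(t)$ is a lower triangular $q\times q$ matrix whose entries are real polynomials of degree at most one.

**Lemma C.3.** *Let $\Phi$ be the joint distribution function of $N(0,\Sigma)$ on $\mathbb R^n$, with $\Sigma\succ0$. For any $a,v\in\mathbb R^n$, the function $t\mapsto\Phi(a+tv)$ is a coordinate of a solution of a triangular system of size $2^n$.*

*Proof.* Let $\psi$ be the density. For $S\subseteq\{1,\dots,n\}$, put
$$\Phi_S(x)=\int_{y\le x_{S^c}}\psi(x_S,y)\,dy.$$
Then $\Phi_\emptyset=\Phi$, and $\partial_j\Phi_S=\Phi_{S\cup\{j\}}$ for $j\notin S$. Integrating the $i$th row of the identity $\Sigma\nabla\psi=-x\psi$ gives, for $i\in S$,
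$$\sum_{j\in S}\Sigma_{ij}\,\partial_j\Phi_S=-x_i\Phi_S-\sum_{j\notin S}\Sigma_{ij}\Phi_{S\cup\{j\}}.$$
The matrix $\Sigma_{SS}$ is invertible, so this determines the remaining derivatives. Thus $y_S(t)=\Phi_S(a+tv)$ satisfies
$$y_S'=(\alpha_S+\beta_St)\,y_S+\sum_{j\notin S}\kappa_{S,j}\,y_{S\cup\{j\}}$$
for constants $\alpha_S,\beta_S,\kappa_{S,j}$. Order the sets by decreasing size. ∎

The next lemma uses two classical facts about Wronskians. First, linearly independent analytic functions have a Wronskian that is not identically zero. Second, if the Wronskians of $(f_1,\dots,f_j)$, $1\le j\le k$, have no zeros on an interval, then every nonzero linear combination of $f_1,\dots,f_k$ has at most $k-1$ zeros there (Pólya, 1922).

**Lemma C.4.** *Let $y$ solve a triangular system of size $q$, and let $v\in\mathbb R^q$. Then $f=v^\top y$ is identically zero or has fewer than $q^4$ real zeros.*

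*Proof.* Let $Y(t)$ be the fundamental matrix with $Y(0)=I$. It is analytic and lower triangular. Its diagonal entries $\exp(\int_0^tA_{ii})$ never vanish. The function $f$ is a linear combination of the entries of the row vector $h=v^\top Y$.

Define $v_0=v^\top$ and $v_{\ell+1}=v_\ell'+v_\ell A$. Then $h^{(\ell)}=v_\ell Y$, and the entries of $v_\ell$ are polynomials of degree at most $\ell$.

Let $i_1>\dots>i_k$ be the indices $i$ with $h_i\notin\mathrm{span}_{\mathbb R}(h_{i+1},\dots,h_q)$. The functions $h_{i_1},\dots,h_{i_k}$ form a basis for the span of all the $h_i$. Let $w_j\not\equiv0$ be the Wronskian of the first $j$ of them. We claim that $w_j$ has at most $\binom j2$ zeros.

Fix $j$ and let $T=\{i_j,\dots,q\}$. Every $h_i$ with $i\in T$ lies in the span of $h_{i_1},\dots,h_{i_j}$. So for each $j$-element set $I\subseteq T$, the Wronskian of $(h_i)_{i\in I}$ equals $\lambda_Iw_j$ for a constant $\lambda_I$. By the Cauchy–Binet formula,
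$$\lambda_Iw_j=\sum_{J\subseteq T,\ |J|=j}p_J\,\det Y_{J,I}. \tag{4}$$
Here $p_J$ is the minor on columns $J$ of the matrix with rows $v_0,\dots,v_{j-1}$. It is a polynomial of degree at most $\binom j2$. Only sets $J\subseteq T$ appear, because $Y$ is lower triangular. For the same reason, $\det Y_{J,I}=0$ unless $J=I$ or the elements of $J$ have a strictly larger sum than those of $I$.

Since $w_j\not\equiv0$, some $p_J$ with $J\subseteq T$ is not the zero polynomial. Choose $I$ among these sets with the largest sum. Then (4) becomes
$$\lambda_Iw_j=p_I\prod_{i\in I}Y_{ii}.$$
The right side is not identically zero, so $\lambda_I\ne0$. Hence $w_j$ has the same zeros as $p_I$, which proves the claim.

Together, $w_1,\dots,w_k$ have $z\le(q^3-q)/6$ zeros. On each of the $z+1$ remaining open intervals, a nonzero $f$ has at most $q-1$ zeros. In total it has at most $z+(z+1)(q-1)<q^4$. ∎

**Lemma C.5.** *Let $X,Y$ be real random variables with all moments finite and $\mathbb EX^2,\mathbb EY^2\le1$. If the difference $D$ of their distribution functions has fewer than $K$ sign changes, then*
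$$W_1(X,Y)\le10\sqrt K\,\Delta_K(X,Y)^{1/(2K)}.$$

*Proof.* Let $w=W_1(X,Y)=\int|D|\le2$, and assume $w>0$. Split $\mathbb R$ at points $\tau_1,\dots,\tau_s$, with $s<K$, into intervals on which $D$ is alternately nonnegative and nonpositive. For a suitable sign,
$$Q(t)=\pm\prod_{i=1}^s\frac{t-\tau_i}{1+|\tau_i|}$$
satisfies $QD\ge0$. The absolute values of the coefficients of $Q$ sum to at most one. Integration by parts therefore gives $\int QD\le\Delta_K(X,Y)$.

Put $M=8/w$ and $\rho=w/(8K)$. The second moment bound gives $\int_{|t|>M}|D|\le2/M=w/4$. Since $|D|\le1$, the $\rho$-neighborhoods of the $\tau_i$ contribute at most $w/4$ to $\int|D|$. At every other point,
$$\frac{|t-\tau_i|}{1+|\tau_i|}\ge\frac{\rho}{1+M+\rho}\ge\frac{w^2}{88K}.$$
Thus $\Delta_K(X,Y)\ge\frac w2\big(\frac{w^2}{88K}\big)^{K-1}\ge\big(\frac{w^2}{88K}\big)^K$. ∎

The last lemma is a standard smoothing estimate; compare Bonnotte (2013). Write $\chi_X$ for the characteristic function of $X$.

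**Lemma C.6.** *Let $X,Y\in\mathbb R^n$ have $L^4$ norms at most one. Let $0<\eta\le1$ and $\xi\sim N(0,n\eta^{-2}I)$. If*
$$\mathbb E_\xi|\chi_X(\xi)-\chi_Y(\xi)|\le(\eta/6n)^{2n+4},$$
*then $W_2(X,Y)\le9\eta$.*

*Proof.* Add the noise $(\eta/\sqrt n)\zeta$ to both vectors. Each moves by at most $\eta$ in $W_2$, and the smoothed vectors have $L^4$ norm at most $3$.

By Fourier inversion, their densities differ everywhere by at most $(\sqrt n/\eta)^n(\eta/6n)^{2n+4}$. The ball of radius $3/\eta$ has volume at most $(6/\eta)^n$, so it contributes at most $\eta^4$ to their $L^1$ distance. Each smoothed law has mass at most $\eta^4$ outside the ball. Their TV distance is therefore at most $\frac32\eta^4$.

A maximal coupling and the Cauchy–Schwarz inequality bound their $W_2$ distance by $6(\frac32\eta^4)^{1/4}\le7\eta$. ∎

### C.2 Proof of Theorem C.2

Summing over the nonempty cells writes $F(t)$ as a sum of at most $2^m$ terms of the form
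$$\Pr\big[\ell_0(Z)\le t,\ \ell_1(Z)\le0,\dots,\ell_s(Z)\le0\big],\qquad s\le m,$$
with affine functions $\ell_i$. We may take $\ell_1,\dots,\ell_s$ nonconstant, because a constant constraint of a nonempty cell can be dropped. Strict and weak inequalities then give the same probability.

In each term, replace every $\ell_i(Z)$ by $\ell_i(Z)+\eta\zeta_i$, with independent standard normals $\zeta_i$. Call the resulting sum $F_\eta$, and define $G_\eta$ likewise. By dominated convergence, $F_\eta-G_\eta\to F-G$ as $\eta\downarrow0$, except possibly at the finitely many values taken by constant functions $\ell_0$.

For $\eta>0$, each term has a nonsingular covariance matrix, so Lemma C.3 applies in dimension at most $m+1$. Stack the systems for all the terms. Then $F_\eta-G_\eta$ is a linear combination of the coordinates of a solution of a triangular system, whose size is at most $2\cdot2^m\cdot2^{m+1}=4^{m+1}$. By Lemma C.4, it vanishes identically or has fewer than $4^{4(m+1)}=K$ zeros.

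Suppose that $F-G$ alternates in sign at $K+1$ points. By right continuity, we may assume that none of them is exceptional. For small $\eta$, the continuous function $F_\eta-G_\eta$ alternates at the same points. It is then nonzero and has at least $K$ zeros, a contradiction. ∎

### C.3 Proof of Theorem C.1

Divide $X$ and $Y$ by $R$, which does not increase $\Delta_K$, and put $\eta=\varepsilon/(9R)$. For every unit vector $v$, the variables $\langle v,X\rangle$ and $\langle v,Y\rangle$ are $m$-unit variables. Theorem C.2 and Lemma C.5 give
$$W_1(\langle v,X\rangle,\langle v,Y\rangle)\le10\sqrt K\,(\eta/60nK)^{2n+5}\le(\eta/6n)^{2n+5}.$$
Hence $|\chi_X(\xi)-\chi_Y(\xi)|\le\|\xi\|(\eta/6n)^{2n+5}$ for every $\xi$. In Lemma C.6 we have $\mathbb E\|\xi\|\le n/\eta$, so its hypothesis holds. Undoing the scaling gives $W_2(X,Y)\le9\eta R=\varepsilon$. ∎

## Appendix D: Other activations

**Theorem D.1.** *Fix $\phi,m,B$ as in Section 3.1 and a dimension $n$, and assume (A2) or (A3). There are $K\ge2$ and $C,c>0$, depending only on these data, such that every instance $X$ of (2) in $\mathbb R^n$ and every subspace $E$ satisfy*
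$$W_2(X,X^E)\le C\Delta_K(X,X^E)^c.$$

We use two published results.

- **Frisch's theorem** (Frisch, 1967). The ring of germs of real-analytic functions along a closed cube is Noetherian. Consequently, any family of functions analytic near the cube has a finite subfamily with the same common zeros in the cube.
- **Łojasiewicz's inequality** (see Bierstone and Milman, 1988). Let $h$ be real-analytic on an open set $U$, with nonempty zero set $\mathcal Z$. For each compact $\mathcal C\subset U$, there are $C,c>0$ such that $\mathrm{dist}(\omega,\mathcal Z)\le C|h(\omega)|^c$ on $\mathcal C$.

*Proof.* Let $\omega=((u_j,\theta_j,b_j)_j,P)$, where $P$ is any $n\times n$ matrix. Let $X_\omega$ be given by (2), and put $Y_\omega=PX_\omega+(I-P)\zeta$. Under (A2), let $\Omega$ be the whole parameter space. Under (A3), let $\Omega$ be the open set where the $\theta_j$ are linearly independent. The parameters allowed in the theorem, with $P$ an orthogonal projection, form a compact set $\mathcal C\subset\Omega$, which we may assume is nonempty.

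*Step 1: the moments are analytic on $\Omega$.* Every moment of $X_\omega$ or $Y_\omega$ is a polynomial in $(u,P)$. Its coefficients are linear combinations of integrals
$$\mathbb E\Big[Z^\alpha\prod_j\phi(\langle\theta_j,Z\rangle+b_j)^{k_j}\Big]. \tag{5}$$

Under (A2), perturb $(\theta,b)$ by complex vectors of norm at most $\eta\le1$. The integrand is bounded by $\exp\big(C'(1+\|Z\|)+C'\eta^2\|Z\|^2\big)$, with $C'$ independent of $\eta$. This is integrable for small $\eta$, so (5) is holomorphic near each real point.

Under (A3), work near a point of $\Omega$. Complete the rows $\theta_j^\top$ to an invertible matrix $A$ using fixed extra rows, pad $b$ with zeros, and substitute $y=Az+b$. The activations become $\phi(y_j)$. They have linear growth and no longer depend on the parameters. The parameters now enter only through a polynomial in $A^{-1}(y-b)$ and a nondegenerate Gaussian density. Their product is holomorphic, with uniform Gaussian decay in $y$, on a small complex neighborhood. So (5) is again analytic.

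*Step 2: finitely many moments suffice.* Cover $\mathcal C$ by the interiors of finitely many closed cubes in $\Omega$, and let $U$ be the union of these interiors. By Frisch's theorem, there is $K\ge2$ such that
$$h(\omega)=\sum_{k\le K}\|\mathbb EX_\omega^{\otimes k}-\mathbb EY_\omega^{\otimes k}\|_F^2$$
vanishes at a point of $U$ only if all moments of $X_\omega$ and $Y_\omega$ agree. Both vectors are sub-Gaussian, so their laws then agree. The zero set $\mathcal Z\subseteq U$ is nonempty, because it contains the points of $\mathcal C$ with $P=I$.

*Step 3: stability.* Let $w(\omega)=W_2(X_\omega,Y_\omega)$. Using the same $Z$ and $\zeta$ for all parameters shows that $w$ is Lipschitz on bounded sets. It vanishes on $\mathcal Z$. By Łojasiewicz's inequality, on $\mathcal C$,
$$w(\omega)\le C\,\mathrm{dist}(\omega,\mathcal Z)\le C'h(\omega)^{c}.$$
Since $h\le K\Delta_K^2$, the theorem follows. ∎

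## Appendix E: Analysis of the algorithm

We allow the samples to come from a small perturbation $X'$ of $X$, to cover the error in whitening.

**Theorem E.1.** *Let $X\in\mathbb R^d$ be sub-Gaussian with index $r\le d$, and suppose that it satisfies (S) with $K\ge2$. Suppose that $\|X\|_{L^{2K}},\|\zeta\|_{L^{2K}}\le R$, and put $\Lambda=(22KdR)^{3K}$. Assume*
$$\|X'-X\|_{L^{2K}}\le\min(\varepsilon,\delta/\Lambda),\qquad N\ge(\Lambda/\delta)^2+(CrR/\varepsilon)^{4r+8}.$$
*Then Algorithm 1, run on copies of $X'$, outputs a law within $3\varepsilon$ of $X$ in $W_2$ with probability at least $0.97$. It runs in time $N(Kd)^{O(K)}$.*

*Proof.* Put $T_k(X)=\mathbb EH_k(X)$. These symmetric tensors have the generating function
$$\sum_{k\ge0}\frac{\langle T_k(X),u^{\otimes k}\rangle}{k!}=e^{-\|u\|^2/2}\,\mathbb Ee^{\langle u,X\rangle}.$$
It follows that $T_k(X^E)=P_E^{\otimes k}T_k(X)$. It also follows that $\mathbb EX^{\otimes k}$ is a sum of at most $k!$ tensors of the form $T_{k-2j}(X)\otimes I^{\otimes j}$, with indices permuted. Hence
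$$\Delta_K(X,X^E)\le(Kd)^K\max_{k\le K}\|T_k(X)-P_E^{\otimes k}T_k(X)\|_F. \tag{6}$$

Let $T$ be the concatenation of the flattened tensors $T_1(X),\dots,T_K(X)$. Let $V$ witness the index of $X$. Since $X$ and $X^V$ have the same law, $P_{V^\perp}T=0$.

*Estimating $T$.* We have $\mathbb E\|H_k(X')\|_F^2\le(3R)^{2K}$ for $k\le K$. Telescoping the tensor powers and applying Hölder's inequality gives $\|T_k(X')-T_k(X)\|_F\le K(3R)^K\delta/\Lambda$. By Chebyshev's inequality, with probability $0.99$,
$$\tau:=\|\widehat T-T\|_F\le(10\sqrt K+K^2)(3R)^K\frac\delta\Lambda\le\frac{\delta}{2K(Kd)^K}.$$

*The subspace.* The subspace $E$ minimizes $\|P_{E^\perp}\widehat T\|_F$ among subspaces of dimension at most $r$. Therefore
$$\|P_{E^\perp}T\|_F\le\|P_{E^\perp}\widehat T\|_F+\tau\le\|P_{V^\perp}\widehat T\|_F+\tau\le2\tau.$$
Projecting one mode at a time and using symmetry gives $\|T_k(X)-P_E^{\otimes k}T_k(X)\|_F\le2k\tau$. By (6), $\Delta_K(X,X^E)\le\delta$. Property (S) then gives $W_2(X,X^E)\le\varepsilon$.

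*The law on the subspace.* Condition on $E$. Let $\nu$ be the law of $P_EX'$, and let $\hat\nu$ be its empirical version from the fresh samples. With probability $0.99$, both have $L^4$ norm at most $7R$. At each frequency, their characteristic functions differ by at most $N^{-1/2}$ in expectation.

Divide both laws by $7R$ and take $\eta=\varepsilon/(63R)$ in Lemma C.6. By Markov's inequality, the average in that lemma is at most $100/\sqrt N$ with probability $0.99$. Our choice of $N$ then gives $W_2(\nu,\hat\nu)\le\varepsilon$.

The output is therefore within $\varepsilon$ of $(X')^E$. That law is within $\varepsilon$ of $X^E$, which is within $\varepsilon$ of $X$. The running time is dominated by forming $\widehat T$ and its singular value decomposition. ∎

## Appendix F: Proof of Theorem 3.4

**Construction.** Let $S$ be the $2\pi$-periodic triangle wave with $S(0)=-1$ and $S(\pi)=1$. Put $h(t)=S(\sqrt k\,t)$ for $|t|\le2\pi\sqrt k$, and $h(t)=-1$ otherwise. This function has $O(k)$ linear pieces. It is also an affine rescaling of an $O(\log k)$-fold iterate of the tent map, extended by zero outside $[0,1]$ (Telgarsky, 2016). For a unit vector $\theta\perp e_1$, set
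$$g_\theta(z)=z+h(\langle\theta,z\rangle)e_1.$$
The inverse subtracts the same term. This proves (a) and (b).

Since $d\ge Ck$, a random choice gives a set $\Theta$ of at least $e^k$ such vectors, with $|\langle\theta,\theta'\rangle|\le1/2$ for distinct members.

Write a point of $\mathbb R^d$ as $(y,x)\in\mathbb R\times e_1^\perp$. Let $P_\theta$ be the law in which $x$ is standard Gaussian and $y=S(\sqrt k\langle\theta,x\rangle)+\zeta$. It is within $e^{-k}$ of $(g_\theta)_\sharp\gamma_d$ in total variation.

**Correlations.** Let $a,b$ be Lipschitz, $2\pi$-periodic functions with mean zero. Write $\|a\|$ for the $L^2$ norm under a uniform phase. For distinct $\theta,\theta'\in\Theta$ and integers $j,j'$, we have $\|j\theta+j'\theta'\|^2\ge(j^2+j'^2)/2$. Expanding in Fourier series gives
$$\big|\mathbb E\,a(\sqrt k\langle\theta,x\rangle)\,b(\sqrt k\langle\theta',x\rangle)\big|\le\|a\|\|b\|\Big(\sum_{j\ne0}e^{-kj^2/4}\Big)^2\le Ce^{-k/2}\|a\|\|b\|. \tag{7}$$

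Let $\psi$ be the standard normal density, and put $p_0(y)=\mathbb E\,\psi(y-S(U))$, where $U$ is a uniform phase. Let $P_0$ be the law with $y\sim p_0$ and an independent standard Gaussian $x$. The likelihood ratio of $P_\theta$ is
$$R_\theta(y,x)=r_y(\sqrt k\langle\theta,x\rangle),\qquad r_y(s)=\psi(y-S(s))/p_0(y).$$
The function $r_y-1$ has mean zero over a period. Jensen's inequality gives $\int r_y(s)^2p_0(y)\,dy\le e^4$ for every $s$. Apply (7) with $a=b=r_y-1$ and integrate over $y$. In $L^2(P_0)$, this yields
$$\|R_\theta-1\|^2\le e^4,\qquad|\langle R_\theta-1,R_{\theta'}-1\rangle|\le Ce^{-k/2}\quad(\theta\ne\theta').$$

**Queries.** We use the counting argument of Feldman et al. (2017). Put $\tau=e^{-k/8}$ and fix a query $f$. Suppose that $s$ vectors in $\Theta$ satisfy $\mathbb E_{P_\theta}f-\mathbb E_{P_0}f>\tau$. Summing over them and applying Cauchy–Schwarz gives
$$s^2\tau^2\le se^4+Cs^2e^{-k/2}.$$
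So $s\le Ce^{k/4}$. The same holds for $-f$.

Consider an algorithm with fewer than $e^{k/2}$ queries, each of tolerance at least $2\tau$. Let the oracle answer $\mathbb E_{P_0}f$ whenever this is valid for $(g_\theta)_\sharp\gamma_d$. For each value of the algorithm's randomness, all but $Ce^{3k/4}$ vectors in $\Theta$ receive only such answers. They all lead to the same output.

**Separation.** The function $\sin(y)\,S(\sqrt k\langle\theta,x\rangle)$ is bounded by one and is $C\sqrt k$-Lipschitz. As $k\to\infty$, its expectation under $P_\theta$ tends to
$$\frac{e^{-1/2}}2\int_{-1}^1s\sin s\,ds>0.$$
Its expectation under $P_{\theta'}$ is $O(e^{-k/2})$ by (7), since $S$ and $\sin\circ S$ have mean zero. Hence the laws $(g_\theta)_\sharp\gamma_d$, $\theta\in\Theta$, are pairwise $\Omega(1)$ apart in TV and $\Omega(1/\sqrt k)$ apart in $W_2$.

For small enough $c$, one output is therefore accurate for at most one $\theta$. For a uniformly random $\theta\in\Theta$, the algorithm succeeds with probability $O(e^{-k/4})$. This proves (c). ∎
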